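# Two-Sided Geometric Bounds on the Information Lost by Local Matérn Kriging, for Arbitrary Designs and Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Kriging divides a large spatial dataset into subdomains and ignores, or compresses, the dependence between them. We determine how much is lost in this way for every finite design and every partition. The data are assumed to come from a Gaussian field on $\mathbb R^p$ with a known Matérn covariance of any smoothness $\nu$, and the nugget may be anything from zero to the variance of the field. We prove that the Kullback–Leibler loss of treating the subdomains as independent equals an explicit weighted count of dyadic cubes, up to factors that depend only on $\nu$ and $p$. No regularity of the sites or of the subdomains is required. For two subdomains, the cubes that both of them resolve form a tree. For every $q$ up to the size of this tree, we determine, up to such factors, how much of the loss $q$ shared linear control values can recover, and we show where to place them.

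## 1 Introduction

Kriging with $N$ observations requires the factorization of an $N\times N$ matrix, which is out of reach for many spatial datasets. Local Kriging avoids this cost by dividing the sites into subdomains and fitting each one separately. The local fits may then be tied together through a few shared quantities, such as global pseudo-inputs (Snelson and Ghahramani, 2007) or control points on the boundaries (Park et al., 2011; Park and Apley, 2018). Any such method raises two questions: how much does a given partition lose, and how much of the loss can a given number of shared quantities recover?

Farmanesh and Pourhabib (2015) proposed choosing the partition from the covariance. They score a subdomain by the mean squared covariance between two of its points, which bounds a low-rank approximation error from one side. For uniform data in a cube and a squared exponential covariance, they conclude that parallel cuts should be orthogonal to the direction of fastest decay, and they remark that such cuts also weaken the dependence between neighbors. They leave open how to treat curved cuts, how to connect a covariance score with the actual error under weaker assumptions, and how to place control points.

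One line of theory concerns independent blocks. Caragea and Smith (2006) study the efficiency of block likelihoods. Stein (2014) shows that independent blocks often beat low-rank approximations in Kullback–Leibler divergence. Szabó et al. (2023) obtain contraction rates for spatially partitioned Gaussian processes, including Matérn priors on an interval. A second line concerns screening, where Schäfer et al. (2021) bound the error of sparse factorizations for evenly spread sites. A third concerns the mutual information between two regions. It includes the past and future of a stationary sequence (Ibragimov and Rozanov, 1978) and area laws for lattice models (Wolf et al., 2008) and free fields (Schröfl and Floerchinger, 2024).

These results are one-sided or concern regular configurations. To our knowledge, none of them gives the order of the loss of a given partition of a given irregular design, which is what one needs to compare two partitions. Irregular designs are common. With exogenous variables, for example, the inputs lie near a surface in a space of higher dimension.

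This paper answers both questions, up to constant factors, for Matérn covariances with a nugget no larger than the field variance. Say that a set of sites *resolves* a cube if it has enough sites near the cube to measure the field at that scale. Theorem 1 shows that the information between any two disjoint sets of sites is comparable to the number of dyadic cubes that both resolve, plus a squared covariance term for distances beyond the range. Theorem 2 shows that the information that $q$ linear control values can transmit is comparable to the largest number of these cubes on $q$ branches of the dyadic tree, for $q$ up to the number of such cubes. Local averages at the ends of the branches attain this order.

The lower bounds are the main difficulty. When $\nu\ge1$, sites near a curve or another algebraic set measure some derivatives of the field and not others, so conditional variances are not determined by distances to neighbors. The same degeneracy complicates Sobolev extension from finite sets (Fefferman et al., 2014). We avoid estimating individual conditional variances. Instead, we count canonical correlations near one, using a different thinning of the design for each degree of closeness.

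The results have limits. The constants depend on $\nu$ and $p$ and are not numerically useful. The loss is a cumulative logarithmic score, and any low-rank error inside the subdomains adds to it. The squared exponential covariance is excluded, and Theorem 1 is false for it.

Section 2 defines the loss. Section 3 states the theorems, Section 4 applies them to parallel cuts, and Section 5 summarizes. All proofs are in the appendices.

## 2 Gaussian Process Regression on a Partitioned Design

Let $p\ge1$, $\nu>0$ and $\beta=\nu+p/2$. Let $f$ be a centered stationary Gaussian field on $\mathbb R^p$ with Matérn covariance $\phi$, that is,
$$\phi(0)=1,\qquad \hat\phi(\xi)\propto\langle\xi\rangle^{-2\beta},\qquad \langle\xi\rangle=(1+\|\xi\|^2)^{1/2}.$$
At the distinct sites of a finite set $X$ we observe $y(x)=f(x)+\epsilon(x)$. The errors are independent $\mathcal N(0,\sigma^2)$ variables, independent of $f$, and **we assume $0\le\sigma\le1$ throughout**. Other variances, ranges and geometric anisotropies reduce to this model by rescaling $y$ and changing the coordinates linearly.

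We write $y_A$ for the observations on $A\subset X$, $\#A$ for cardinality, and $|x|$ for the maximum norm. Positive constants $c,C$ depend only on $\nu$ and $p$, and $a\asymp b$ means $cb\le a\le Cb$.

If jointly Gaussian vectors $U,V$ have canonical correlations $\rho_1\ge\rho_2\ge\cdots$, their mutual information is (Gelfand and Yaglom, 1959)
$$I(U;V)=-\tfrac12\sum_j\log(1-\rho_j^2).\tag{1}$$
The numbers $1-\rho_j^2$ are the eigenvalues of the form $\operatorname{Var}(\cdot\mid V)$ relative to $\operatorname{Var}(\cdot)$ on the span of $U$.

Partition $X$ into $X_1,\dots,X_S$, and let $\mathsf P$ and $\mathsf P_s$ be the laws of $y_X$ and $y_{X_s}$. The *loss* of the partition is
$$\mathcal L=\mathrm{KL}(\mathsf P\,\|\,\mathsf P_1\otimes\cdots\otimes\mathsf P_S).$$
The following standard facts explain its meaning.

**Proposition 1.**

(a) *Predict the observations one at a time, in any order. Let $v_i$ be the mean squared error of Kriging from all earlier observations, and $v_i^{\rm loc}$ that of Kriging from the earlier observations in the same subdomain. Then $\mathcal L=\frac12\sum_i\log(v_i^{\rm loc}/v_i)$.*

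(b) *For any local models $\tilde{\mathsf P}_s$, we have $\mathrm{KL}(\mathsf P\,\|\otimes_s\tilde{\mathsf P}_s)=\mathcal L+\sum_s\mathrm{KL}(\mathsf P_s\|\tilde{\mathsf P}_s)$.*

(c) *Let the subdomains be $A$ and $B$, and let $U$ consist of $q$ linear functions of $y_A$. The model that generates $y_A$ from its true law, and then $y_B$ from its true law given $U$, has divergence $\mathcal L-I(U;y_B)$. No Gaussian model whose cross-covariance has rank at most $q$ has divergence below $\mathcal L-\max_U I(U;y_B)$.*

By (a), $\mathcal L$ is the expected total excess of negative log predictive density over full Kriging. By (b), no choice of local parameters or local pseudo-inputs can remove it. Part (c) covers two subdomains that share $q$ pseudo-inputs, or that are conditioned to agree at $q$ boundary points.

## 3 A Geometric Criterion for Local Kriging

### 3.1 The loss of a partition

Let $\mathcal D$ be the family of half-open dyadic cubes of side at most one. A cube $Q$ has side $r_Q$ and center $x_Q$, and $aQ$ is the concentric half-open cube of side $ar_Q$. For a finite set $A$, put
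$$m_Q(A)=\#(A\cap3Q)\,r_Q^{2\nu}/\sigma^2 .$$
When $\sigma=0$, this is $\infty$ if $A$ meets $3Q$ and $0$ otherwise. The part of the field at scale $r_Q$ has variance of order $r_Q^{2\nu}$, so $m_Q(A)$ is a signal-to-noise ratio. We say that $A$ *resolves* $Q$ if $m_Q(A)\ge1$.

Let $\mathcal D_0(A)$ be the set of unit cubes $Q\in\mathcal D$ such that $3Q$ meets $A$. For disjoint finite sets $A,B$, define $G(A,B)=G_1+G_2$, where
$$G_1=\sum_{Q\in\mathcal D}\min\{1,m_Q(A),m_Q(B)\},\qquad G_2=\sum_{Q\in\mathcal D_0(A)}\ \sum_{Q'\in\mathcal D_0(B)}\phi(x_Q-x_{Q'})^2 .$$

**Theorem 1.** *In the Matérn model of Section 2, with $0\le\sigma\le1$, all disjoint finite sets $A,B\subset\mathbb R^p$ satisfy*
$$c\,G(A,B)\le I(y_A;y_B)\le C\,G(A,B).\tag{2}$$
*Consequently, every partition of every finite design satisfies*
$$\mathcal L\asymp\sum_{s=1}^S G(X_s,X\setminus X_s).\tag{3}$$

The term $G_2$ is a squared covariance score like that of Farmanesh and Pourhabib (2015), taken across the cut and with each occupied unit cube counted once. The term $G_1$ accounts for the shorter distances. Neither term requires a matrix factorization.

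Finite smoothness is essential. A field with analytic paths is determined by its values on any open set. Two separated balls filled with more and more noiseless sites then share unbounded information, while $G$ stays bounded.

### 3.2 Subdomain selection

Because (3) is two-sided and holds for each design, it can be used to rank partitions.

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

(a) *Within any family of partitions of $X$, a minimizer of the right side of (3) has loss at most $C$ times the least loss in the family.*

(b) *If $\sigma=0$ and $X$ has diameter at most one, then*
$$\mathcal L\asymp\sum_{Q\in\mathcal D}(\lambda_Q-1)_+,$$
*where $\lambda_Q$ is the number of subdomains that meet $3Q$.*

(c) *For disjoint finite sets $A,B_1,\dots,B_n$, we have $I(y_A;y_{B_1\cup\dots\cup B_n})\le C\sum_jI(y_A;y_{B_j})$.*

The family in (a) may consist of parallel hyperplanes, concentric spheres, or all balanced partitions. The count in (b) does not involve $\nu$, so in that setting one partition is nearly optimal for every smoothness, with a factor depending on the smoothness. Part (c), which fails for general Gaussian vectors, says that subdomains cannot be much more informative jointly than they are separately.

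### 3.3 Number and location of control points

Let $\mathcal T$ be the set of cubes resolved by both $A$ and $B$. It is finite, and it contains the parent of each of its cubes of side less than one. We call any subset with this closure property a *subtree*. Its unit cubes are its *roots*, and its cubes without children in it are its *leaves*. Let $T_q$ be the largest number of cubes in a subtree with at most $q$ leaves.

**Theorem 2.** *Let $A,B$ be disjoint finite sets, in the model of Theorem 1.*

(a) *If $U$ consists of $q\ge1$ linear functions of $y_A$, then $I(U;y_B)\le C(T_q+q)$.*

(b) *Let $\mathcal T'$ be a subtree, and let $U$ consist of the averages of $y$ over $A\cap3Q$ for the leaves $Q$ of $\mathcal T'$. Then $I(U;y_B)\ge c\,\#\mathcal T'$.*

*In particular, for $1\le q\le\#\mathcal T$, the largest loss recoverable with $q$ control values, in the sense of Proposition 1(c), is $\asymp T_q$.*

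The last statement follows because the $q$ largest cubes form a subtree, so that $T_q\ge q$. Control points should therefore be placed where both subdomains resolve the field most finely, and spread out so that their branches share few cubes.

## 4 Examples

### 4.1 Direction of cuts

**Proposition 2.** *Let $p\ge2$, $0<\delta\le1$ and $L_1,\dots,L_p\ge1$. Put*
$$X=\delta\mathbb Z^p\cap\prod_j[0,L_j),\qquad h=\max\{\delta,(\sigma^2\delta^p)^{1/(2\nu+p)}\}.$$
*Cut the box orthogonally to axis $k$ into $S\ge2$ slabs of width $L_k/S\ge h$. Then*
$$\mathcal L\asymp S\,h^{1-p}\prod_{j\ne k}L_j .$$

Lengths here are measured in units of the range. Up to constants, the best axis is thus the one along which the box spans the most ranges. This supports the rule of Farmanesh and Pourhabib (2015) on regular designs.

On irregular designs the rule can fail by an unbounded factor. Take $p=2$ and $(L_1,L_2)=(2,1)$, and delete the sites with $1/4\le x_2<3/4$. The rule selects the cut $x_1=1$, and the count in the proof of Proposition 2 gives a loss of at least $c/h$ for small $h$. For the cut $x_2=1/2$, no cube of side at most $1/8$ contributes to $G_1$. Its loss therefore stays bounded as $h\to0$.

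### 4.2 Density of control points

Take the unit box in Proposition 2, with $S=2$. The tree $\mathcal T$ has at most $Cr^{1-p}$ cubes of side $r$, and none with $r<ch$. A subtree with $q$ leaves has at most $q$ cubes of each side. Hence
$$T_q\le Cq\log(2+h^{1-p}/q).$$
A fixed number of control values recovers only $O(\log(2/h))$ of a loss of order $h^{1-p}$. To recover a fixed fraction of the loss, $q$ must be at least of order $h^{1-p}$.

## 5 Summary

For Matérn fields with a nugget no larger than the field variance, we have reduced the loss of any partition of any design to a count of cubes, up to constant factors. For two subdomains, the same cubes determine the value and a nearly optimal location of a limited number of control points.

Three problems remain. The first is to obtain constants with a reasonable dependence on $\nu$ and $p$. The second is to find the corresponding formula for the squared exponential covariance. The third is to allow covariance parameters that change between subdomains.

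## Appendix A: A Multiscale Decomposition

In proving (2) and Theorem 2 we may assume $\sigma>0$. Indeed, for fixed $A,B$ only finitely many cubes $3Q$ meet both sets. Hence $G$ and $\mathcal T$ are the same for $\sigma=0$ and for all small $\sigma$. The informations are continuous at $\sigma=0$ because the Matérn covariance matrix is nonsingular.

For a kernel $k$ and a finitely supported signed measure $\mu$, write $k[\mu]=\iint k\,d\mu\,d\mu$. We write $k\preceq k'$ if $k[\mu]\le k'[\mu]$ for all such $\mu$. For $\omega=(z,r)\in\mathbb R^p\times(0,1]$, let $d\omega=r^{-p-1}dz\,dr$. The sets $W_Q=Q\times(r_Q/2,r_Q]$ partition this space, and all have the same measure.

The decomposition below follows the finite range constructions of Brydges et al. (2004) and Bauerschmidt (2013). Part (c) is a local reproducing formula in the spirit of Rychkov (2001).

**Lemma 1.** *There are smooth functions $\psi_\omega$ with the following properties, where $k_Q(x,x')=\int_{W_Q}\psi_\omega(x)\psi_\omega(x')\,d\omega$.*

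(a) *$\psi_\omega(x)=0$ unless $|x-z|<r/2$, and the derivatives of $\psi_\omega$ of order $j\ge0$ are bounded by $C_jr^{\nu-j}$. Hence $k_Q$ vanishes outside $2Q\times2Q$, and $|k_Q|\le Cr_Q^{2\nu}$.*

(b) *$\phi=\phi_0+\phi_\infty$, where $\phi_0(x-x')=\sum_Qk_Q(x,x')$ and $\phi_\infty$ is a smooth covariance. Moreover, $\phi\preceq C\phi_0$ and $|\partial^\alpha\phi_\infty|\le C_\alpha\phi$.*

(c) *For every $\omega\in W_Q$, every integer $t\ge1$ and every $\mu$,*
$$\mu(\psi_\omega)^2\le C4^{\beta t}\sum_{i\ge0}2^{-i}\sum_{Q'\subset3Q,\ r_{Q'}=2^{-t-i}r_Q}k_{Q'}[\mu].\tag{4}$$

*Proof.* Let $\Psi\ge0$ be a nonzero smooth radial function on $\mathbb R^{p+1}$, supported in the open Euclidean ball of radius $1/2$. Write its Fourier transform as $\zeta(\|\cdot\|)$. Then $\zeta$ decreases rapidly and is positive on $[0,1]$. Define
$$\psi_\omega(x)=r^\nu\int\Psi\big((x-z)/r,\,u\big)\cos(ru)\,du .$$
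This function is nonnegative and satisfies (a), and $\hat\psi_{(0,r)}(\xi)=r^{\nu+p}\zeta(r\langle\xi\rangle)$. Therefore
$$\hat\phi_0(\xi)=\int_0^1r^{2\beta-1}\zeta(r\langle\xi\rangle)^2dr=\langle\xi\rangle^{-2\beta}\int_0^{\langle\xi\rangle}u^{2\beta-1}\zeta(u)^2du .$$
Normalize $\Psi$ so that replacing the upper limit by $\infty$ gives $\hat\phi$. Then $\hat\phi\le C\hat\phi_0$, and $\hat\phi_\infty$ is nonnegative and rapidly decreasing. Also, $\phi_\infty=\phi$ where $|x|\ge1$. There the Bessel function formula for $\phi$ gives $\phi(x)\asymp\|x\|^{\nu-1/2}e^{-\|x\|}$ and $|\partial^\alpha\phi|\le C_\alpha\phi$. This proves (b). It also shows that a bounded shift of the argument changes $\phi$ by at most a bounded factor.

For (c), define probability densities
$$\kappa_j=b_j^{-1}\int_{2^{-j-1}}^{2^{-j}}\psi_{(0,r)}\,r^{-p-1}dr,\qquad b_j\asymp2^{-j\nu}.$$
The density $\kappa_j$ is supported in the Euclidean ball of radius $2^{-j-1}$, so $|1-\hat\kappa_j(\xi)|\le\min\{2,2^{-j}\|\xi\|\}$. If $a$ vanishes outside $3Q$ and $2^{-j}\le r_Q$, the Cauchy–Schwarz inequality in $d\omega$ gives
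$$\mu(\kappa_j*a)^2\le C4^{j\beta}\|a\|_2^2\sum_{Q'\subset3Q,\ r_{Q'}=2^{-j}}k_{Q'}[\mu].\tag{5}$$

Let $r_Q=2^{-l}$, $a_0=\psi_\omega$ and $a_{i+1}=a_i-\kappa_{l+t+i}*a_i$. Adding the radii of the supports shows that every $a_i$ vanishes outside $3Q$. Fix an integer $n\ge\beta+2$. In the product formula for $\hat a_i$, use the second bound on $|1-\hat\kappa_j|$ for the last $n$ factors and the first bound for the others. This gives
$$|\hat a_i(\xi)|\le C2^{-i(n-1)}\langle r_Q\xi\rangle^n|\hat a_0(\xi)|.$$
Thus $a_i\to0$ uniformly, and $\|a_i\|_2^2\le C4^{-i(n-1)}r_Q^{2\beta}$ by (a). It follows that $\psi_\omega=\sum_i\kappa_{l+t+i}*a_i$. Apply (5) to each term and use $(\sum_ie_i)^2\le2\sum_i2^ie_i^2$ to obtain (4). ∎

## Appendix B: Proof of the Upper Bounds

Let $f_Q$ be independent centered Gaussian fields with covariances $k_Q$, and put $y^0=\sum_Qf_Q+\epsilon$. Let $K$ and $K_0$ be the covariance matrices of $y$ and $y^0$ on $A\cup B$. By Lemma 1(b), $K_0\preceq K\preceq CK_0$. For $\mathcal E\subset\mathcal D$, let $Z_{\mathcal E}=(f_Q)_{Q\in\mathcal E}$.

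**Lemma 2.** *For every finite $\mathcal E\subset\mathcal D$, we have $I(y^0_A;Z_{\mathcal E})\le C\,\#\mathcal E$.*

*Proof.* Reveal the fields in order of decreasing side and use the chain rule. Let $R$ be the covariance of $y_A^0$ that remains after $f_Q$ is revealed. With all functions restricted to $A$, the term of $Q$ is
$$\tfrac12\log\det(\mathrm{Id}+R^{-1}k_Q)\le\tfrac12\int_{W_Q}\psi_\omega^TR^{-1}\psi_\omega\,d\omega .$$
No smaller cube has yet been revealed. So (4) with $t=1$ gives $\mu(\psi_\omega)^2\le CR[\mu]$ for every $\mu$ on $A$, that is, $\psi_\omega^TR^{-1}\psi_\omega\le C$. ∎

Divide the cubes outside $\mathcal T$ into a class $\mathcal U$, where $m_Q(B)\le m_Q(A)$, and the remaining class $\mathcal V$. The term of $Q$ in $G_1$ is then $m_Q(B)<1$ on $\mathcal U$ and $m_Q(A)<1$ on $\mathcal V$. Put $u=\sum_{\mathcal U}f_Q$ and $v=\sum_{\mathcal V}f_Q$, as vectors on $A\cup B$. Given $Z_{\mathcal T}$, the vector $y^0$ equals $u+v+\epsilon$ plus a known shift.

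### B.1 The upper bound in (2)

*Scales below the range.* We have
$$I(y_A^0;y_B^0)\le I(y_A^0;Z_{\mathcal T})+I(y_A^0;y_B^0\mid Z_{\mathcal T}).$$
By data processing, the last term is at most the information between $(u,v_A+\epsilon_A)$ and $(v,u_B+\epsilon_B)$. Mutual information is at most the divergence from any product law. Using the product of the laws of $(u,\epsilon_A)$ and $(v,\epsilon_B)$, we bound this term by
$$\frac{\mathbb E\|v_A\|^2+\mathbb E\|u_B\|^2}{2\sigma^2}\le C\sum_{\mathcal V}m_Q(A)+C\sum_{\mathcal U}m_Q(B).$$
Together with Lemma 2, this gives $I(y_A^0;y_B^0)\le CG_1$.

*Scales above the range.* Write $\mathcal A=\mathcal D_0(A)$ and $\mathcal B=\mathcal D_0(B)$. Take a smooth partition of unity $(\theta_Q)$, indexed by the unit cubes and consisting of translates of one function, with $\theta_Q$ supported in $3Q$. The function $\chi_A=\sum_{\mathcal A\setminus\mathcal B}\theta_Q$ vanishes on $B$, and $\chi_B=\sum_{\mathcal B\setminus\mathcal A}\theta_Q$ vanishes on $A$.

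Let $\tilde y=y^0+\chi_Af'+\chi_Bf''$, where $f',f''$ are new independent Gaussian fields with covariance $\phi_\infty$. This adds independent noise to the two sides, so $I(\tilde y_A;\tilde y_B)\le CG_1$. If $\tilde K$ is the covariance of $\tilde y$, then $K-\tilde K$ is the matrix of the kernel
$$E(x,x')=\phi_\infty(x-x')\sum_{(Q,Q')\in(\mathcal A\times\mathcal B)\cup(\mathcal B\times\mathcal A)}\theta_Q(x)\theta_{Q'}(x').$$
By Lemma 1(b) and bounded overlap, the squared norm of $E$ in the Sobolev space $H^{\lceil2\beta\rceil}(\mathbb R^{2p})$ is at most $CG_2$. The same bound therefore holds in $H^\beta\otimes H^\beta$.

Regard the rows of $K_0^{-1/2}$ as measures $\mu_i$. Since $\|\mu\|_{H^{-\beta}}^2\asymp\phi[\mu]\le CK_0[\mu]$, their Gram matrix in $H^{-\beta}$ has norm at most $C$. The same is true of the measures $\mu_i\otimes\mu_j$ in $H^{-\beta}\otimes H^{-\beta}$. Bessel's inequality gives
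$$\|K_0^{-1/2}(K-\tilde K)K_0^{-1/2}\|_F^2\le CG_2 .\tag{6}$$

Sra (2016) proved that
$$d(K,K')=\Big(\log\det\frac{K+K'}2-\frac12\log\det(KK')\Big)^{1/2}$$
is a metric on positive definite matrices. Every matrix on the segment from $\tilde K$ to $K$ dominates $K_0$. Hence the second derivative of $\log\det$ along this segment is bounded in absolute value by the left side of (6), and $d(K,\tilde K)^2\le CG_2$.

Let $J$ be the diagonal matrix equal to $1$ on $A$ and $-1$ on $B$. Conjugation by $J$ preserves $d$, and $d(K,JKJ)^2=2I(y_A;y_B)$. The triangle inequality now gives
$$\sqrt{2I(y_A;y_B)}\le\sqrt{2I(\tilde y_A;\tilde y_B)}+2d(K,\tilde K)\le C\sqrt{G(A,B)}.\qquad∎$$

### B.2 Proof of Theorem 2(a)

We may assume that the $q$ linear functions are independent. Let $U^0$ be the same functions of $y_A^0$. Covariances and conditional covariances are monotone in the joint covariance, so $K_0\preceq K\preceq CK_0$ implies
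$$I(U;y_B)\le Cq+I(U^0;Z_{\mathcal T})+I(U^0;y_B^0\mid Z_{\mathcal T}).\tag{7}$$

*The last term of (7).* The absolute row sum of $\operatorname{Cov}(v_A)$ at a site $x$ is at most $C\sigma^2\sum m_Q(A)$, summed over $Q\in\mathcal V$ with $x\in2Q$. There are at most $2^p$ such cubes of each side, and each has $m_Q(A)<1$. Let $Q^*$ be a largest one. Those with $r_Q\le r_{Q^*}/8$ satisfy $3Q\subset3Q^*$, and so $m_Q(A)\le(r_Q/r_{Q^*})^{2\nu}$. Hence $\operatorname{Cov}(v_A)\preceq C\sigma^2\mathrm{Id}$. Likewise, $\operatorname{Cov}(u_B)\preceq C\sigma^2\mathrm{Id}$.

Let $\mu=\mu_A+\mu_B$, with parts supported on $A$ and $B$. Writing $\mu_A(u)=\mu(u)-\mu_B(u)$, we obtain
$$\operatorname{Var}\mu_A(u+v+\epsilon)\le2\operatorname{Var}\mu(u)+C\operatorname{Var}\mu(\epsilon)\le C\operatorname{Var}\mu(u+v+\epsilon).$$
Thus, given $Z_{\mathcal T}$, every canonical correlation has $1-\rho^2\ge c$. The last term of (7) is therefore at most $Cq$.

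*The middle term of (7).* The *height* of a cube in a tree is the largest number of generations from it to a descendant in the tree. Let $H_t$ be the number of cubes of $\mathcal T$ of height at least $t$.

Fix $t\ge1$. Let $\mathcal E$ consist of those $Q\in\mathcal T$ for which $3Q$ contains a cube of $\mathcal T$ of side $2^{-t}r_Q$. Then $\#\mathcal E\le3^pH_t$. For $Q\in\mathcal T\setminus\mathcal E$, no cube $Q'$ in (4) belongs to $\mathcal T$. For each $i$, a given $Q'$ occurs in (4) for at most $3^p$ cubes $Q$. Therefore
$$\sum_{Q\in\mathcal T\setminus\mathcal E}k_Q\preceq C4^{\beta t}\sum_{Q'\notin\mathcal T}k_{Q'} .$$
Revealing $Z_{\mathcal E}$ first and using Lemma 2, we find
$$I(U^0;Z_{\mathcal T})\le C\,\#\mathcal E+\tfrac q2\log(1+C4^{\beta t})\le C(H_t+qt).$$

It remains to choose $t$. If $\mathcal T$ has at most $q$ leaves, take $t=1$, so that $H_1+q\le T_q+q$. Otherwise, let $t\ge1$ be least such that at most $q$ cubes have height exactly $t$. Choose $q$ cubes of height $t-1$, including a child of each cube of height $t$. Extend each of them downward along a longest branch, and add all ancestors. The resulting subtree has $q$ leaves and at least $H_t+qt$ cubes. Hence $H_t+qt\le T_q$. ∎

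## Appendix C: Proof of the Lower Bounds

### C.1 Unit cubes

**Lemma 3.** *Let $\mathcal A\subset\mathcal D_0(A)$ and $\mathcal B\subset\mathcal D_0(B)$. For $Q\in\mathcal A$, let $U_Q$ be the average of $y$ over a nonempty subset of $A\cap3Q$. Define $V_{Q'}$ for $Q'\in\mathcal B$ in the same way from $B$. Then*
$$I(U;V)\ge c\sum_{Q\in\mathcal A,\ Q'\in\mathcal B}\phi(x_Q-x_{Q'})^2 .$$

*Proof.* The matrices $\operatorname{Cov}(U)$ and $\operatorname{Cov}(V)$ have bounded row sums, since $\sigma\le1$ and $\phi$ decays exponentially. Also, $\operatorname{Cov}(U_Q,V_{Q'})\ge c\,\phi(x_Q-x_{Q'})$. By (1),
$$2I(U;V)\ge\sum_j\rho_j^2\ge\frac{\|\operatorname{Cov}(U,V)\|_F^2}{\|\operatorname{Cov}U\|\,\|\operatorname{Cov}V\|}.\qquad∎$$

### C.2 Proof of Theorem 2(b)

In this subsection, heights and the numbers $H_t$ refer to $\mathcal T'$. We identify each cube of $\mathcal T'$ with its center $x$ and write $\eta_x$ for its side. For each $t$, we select isolated leaves, arrange them in clusters, and show that the clusters produce canonical correlations exponentially close to one.

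Call $x$ a *$t$-peak* if $2^t\eta_x\le1$ and no center of a smaller cube of $\mathcal T'$ lies within distance $2^t\eta_x$ of $x$. Every peak is a leaf. Let $P_t$ be a maximal set of $t$-peaks in which any two of the same side $\eta$ are more than $2^t\eta$ apart. Then distinct $x,x'\in P_t$ satisfy
$$|x-x'|>2^t\max\{\eta_x,\eta_{x'}\}.\tag{8}$$

**Lemma 4.** *For every integer $t_0\ge1$, we have $H_{2t_0}\le C\sum_{t\ge t_0}\#P_t$.*

*Proof.* Let $Q$ have side $r$ and height at least $2t_0$. Start at a descendant $x$ with $\eta_x=4^{-t_0}r$. At the current point $x$, put $t=\lfloor\frac12\log_2(r/\eta_x)\rfloor$. Then $t\ge t_0$ and $2^t\eta_x\le\sqrt{r\eta_x}\le1$. If $x$ is not a $t$-peak, move to the center of a smaller cube within distance $2^t\eta_x$, and repeat with the new value of $t$.

The side is at least halved at each move, so the total distance traveled is at most $4r$. The process ends at a $t$-peak. By maximality, some $x^*\in P_t$ of the same side lies within distance $r$ of it. Thus $r\in\{4^t\eta_{x^*},\,2\cdot4^t\eta_{x^*}\}$ and $|x_Q-x^*|\le6r$. Each pair $(t,x^*)$ therefore arises from at most $C$ cubes $Q$. ∎

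Put $n=\lfloor\nu\rfloor$ and $M=\binom{n+p}{p}+1$.

**Lemma 5.** *For $t\ge6$, there are at least $c\,\#P_t-CH_{2t}/t^2$ disjoint subsets of $P_t$, called clusters, and radii $D_x$ for their points, with the following properties.*

(i) *$2^{t-2}\eta_x\le D_x\le1$.*

(ii) *Any two distinct points, in the same cluster or not, satisfy $|x-x'|\ge\max\{D_x,D_{x'}\}$.*

(iii) *Each cluster $g$ either is a single point with $D_x=1$, or has $M$ points and a base point $x_g$ such that $|x-x_g|\le CD_x$ on $g$ and $\max_gD_x\le2^{Mt^2}\min_gD_x$.*

*Proof.* Put $N_0=4^{pM}$. For $x\in P_t$, let $\ell(x)$ be the least radius of a closed ball about $x$ that contains at least $N_0$ points of $P_t$. If there is no such radius below one, put $\ell(x)=1$. By (8), $\ell(x)\ge2^t\eta_x$.

Order $P_t$ by decreasing $\ell$. Keep a point unless it is at distance less than $\ell(x)$ from an earlier kept point $x$. At least $\#P_t/N_0$ points are kept, and they satisfy (i) and (ii) with $D_x=\ell(x)$.

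*Case 1: at least half of the kept points have $\ell=1$.* Use these as single-point clusters.

Otherwise, consider only the kept points with $\ell<1$. Draw an arrow from $x$ to a later point $x'$ when
$$|x-x'|\le7\ell(x)\quad\text{and}\quad\ell(x')\ge2^{-t^2}\ell(x).$$
Choose a maximal family of vertex-disjoint directed paths with $M$ vertices.

*Case 2: the paths cover at least half of these points.* Use the paths as clusters, with $D_x=\ell(x)$ and with the last vertex as base point. Since $\ell$ does not increase along a path, $|x-x_g|\le7M\ell(x)$, and (iii) holds.

*Case 3: the paths cover less than half.* The uncovered points contain no path with $M$ vertices. As in Mirsky (1971), label each of them by the length of the longest path of uncovered points that starts there. No arrow joins two points with equal labels. Hence there is a set $P'$ with no arrows between its points and with $\#P'\ge c\,\#P_t$.

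Call $x\in P'$ *bad* if some $z\in P_t$ has $|z-x|\le3\ell(x)$ and $\eta_z<2^{-t^2}\ell(x)$. Choose such a $z$, and assign to $x$ the ancestors of $z$ with sides in $(2^{-t^2/2}\ell(x),\ell(x)]$. There are at least $t^2/3$ of them, and each has height at least $t^2/2\ge2t$.

Suppose that a cube of side $r$ were assigned both to $x$ and to a later point $x'$. Then
$$\ell(x')\ge r\ge2^{-t^2}\ell(x),\qquad|x-x'|\le3\ell(x)+r+3\ell(x')\le7\ell(x),$$
so there would be an arrow. Hence at most $3H_{2t}/t^2$ points are bad.

Now let $x\in P'$ not be bad. Every later $x'\in P'$ satisfies
$$|x-x'|>3\ell(x).\tag{9}$$
Otherwise $\ell(x')\ge\eta_{x'}\ge2^{-t^2}\ell(x)$, and there would again be an arrow.

We construct one cluster near $x$. Let $E_1$ be the set of points of $P_t$ within distance $\ell(x)$ of $x$, so that $\#E_1\ge N_0$. For $j=1,\dots,M$, let $\Delta_j$ be the diameter of $E_j$. Enclose $E_j$ in a cube of side $\Delta_j$, divide that cube into $4^p$ equal parts, and let $E_{j+1}$ be the points of $E_j$ in a most populated part. The choice of $N_0$ ensures that $\Delta_j>0$ for $j\le M$.

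Some $z_j\in E_j$ is at distance at least $\Delta_j/4$ from $E_{j+1}$, since otherwise $E_j$ would have diameter below $3\Delta_j/4$. Take the cluster $\{z_1,\dots,z_M\}$, with $D_{z_j}=\Delta_j/4$ and base point $z_M$. Then $|z_j-z_M|\le4D_{z_j}$, and (ii) holds within the cluster. By (8), and because $x$ is not bad,
$$2^{t-2-t^2}\ell(x)\le2^{t-2}\eta_{z_j}\le D_{z_j}\le\ell(x)/2 .$$
This gives (i) and (iii). Together with (9), it also gives (ii) for points in different clusters. ∎

**Lemma 6.** *Let $\gamma=\min\{\nu/2,1\}$, and let $N_t$ be the number of canonical correlations between $U$ and $y_B$ with $1-\rho^2\le2^{-\gamma t}$. For all $t\ge C$, the number $N_t$ is at least half the number of clusters in Lemma 5.*

*Proof.* For a cluster point $x$, with cube $Q$, let $\mu_x^A$ and $\mu_x^B$ be the uniform probability measures on $A\cap3Q$ and $B\cap3Q$. They are supported within distance $\frac32\eta_x\le D_x/8$ of $x$. Put
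$$\lambda_x=D_x^{-\nu}(\mu_x^A-\mu_x^B).$$
For a cluster $g$ with $M$ points, choose a unit vector $(w_x)_{x\in g}$ such that $\lambda_g=\sum_gw_x\lambda_x$ annihilates all polynomials of degree at most $n$. This imposes only $M-1$ linear conditions. For a single point, take $w_x=1$. Define
$$\xi_g=\sum_{x\in g}w_xD_x^{-\nu}\mu_x^A(y).$$
Then $\xi_g$ is a linear function of $U$, and $\xi_g-\lambda_g(y)$ is a linear function of $y_B$.

*Step 1: $\operatorname{Cov}\big((\xi_g)_g\big)\succeq c\,\mathrm{Id}$.* Let $\vartheta$ be smooth, equal to one where $|x|\le1/8$ and to zero where $|x|\ge1/4$. By (ii), the functions $\vartheta_x=\vartheta((\cdot-x)/D_x)$ have disjoint supports. Hence
$$\Big\|\sum_xa_x\vartheta_x\Big\|_{H^j}^2\le C\sum_xa_x^2D_x^{p-2j}$$
for $j=0$ and $j=\lceil\beta\rceil$. By complex interpolation, the same bound holds for $j=\beta$.

Given coefficients $e_x$, put $\mu=\sum e_xD_x^{-\nu}\mu_x^A$ and $\Theta=\sum e_xD_x^\nu\vartheta_x$. Then $\mu(\Theta)=\sum e_x^2$ and $\|\Theta\|_{H^\beta}^2\le C\sum e_x^2$. Therefore
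$$\operatorname{Var}\mu(y)\ge c\|\mu\|_{H^{-\beta}}^2\ge c\sum e_x^2 .$$
The coefficient vectors of the $\xi_g$ are orthonormal, so the claim follows.

*Step 2: $\operatorname{Var}\lambda_g(y)\le Ct^24^{-\gamma t}$.* Both sets resolve the cube of $x$, so $\mu_x^A(\epsilon)$ and $\mu_x^B(\epsilon)$ have variance at most $\eta_x^{2\nu}$. By (i), the measurement errors contribute at most $C4^{-\nu t}$.

By Lemma 1(b), the field contributes at most $C\int\lambda_g(\psi_\omega)^2d\omega$. For $\omega=(z,r)$, split
$$\lambda_g=\sum_{D_x>r}w_x\lambda_x+\lambda^r,\qquad\lambda^r=\sum_{D_x\le r}w_x\lambda_x ,$$
where both sums are over $g$.

If $|a-b|\le3\eta_x$, then $|\psi_\omega(a)-\psi_\omega(b)|\le Cr^\nu(\eta_x/r)^\gamma$, and this difference vanishes for $z$ outside a set of volume $Cr^p$. Averaging over $a$ and $b$ gives
$$\int_{r<D_x}\lambda_x(\psi_\omega)^2d\omega\le C(\eta_x/D_x)^{2\gamma}\le C4^{-\gamma t}.$$
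This handles the first sum, and it completes the step for single-point clusters.

To treat $\lambda^r$, let $\pi$ be the Taylor polynomial of $\psi_\omega$ of degree $n$ at $x_g$. Since $\lambda_g(\pi)=0$,
$$\lambda^r(\psi_\omega)=\sum_{D_x\le r}w_x\lambda_x(\psi_\omega-\pi)-\sum_{D_x>r}w_x\lambda_x(\pi).$$
By (i) and (iii), every smooth function $F$ satisfies
$$|\lambda_x(F)|\le C2^{-t}D_x^{1-\nu}\sup_{|a-x_g|\le CD_x}\|\nabla F(a)\| .$$
On this ball, Lemma 1(a) gives $\|\nabla(\psi_\omega-\pi)\|\le Cr^{\nu-n-1}D_x^n$. When $D_x>r$, it also gives
$$\|\nabla\pi\|\le C\sum_{j=1}^nr^{\nu-j}D_x^{j-1}\le CD_x^{\nu-1}.$$
Consequently
$$|\lambda^r(\psi_\omega)|\le C2^{-t}\min\big\{1,(\max\nolimits_gD_x/r)^{n+1-\nu}\big\}.$$
Moreover, $\lambda^r(\psi_\omega)$ vanishes unless $r\ge\min_gD_x$ and $|z-x_g|\le Cr$. Since $n+1>\nu$, property (iii) yields
$$\int\lambda^r(\psi_\omega)^2d\omega\le C4^{-t}\Big(1+\log\frac{\max_gD_x}{\min_gD_x}\Big)\le Ct^24^{-t}.$$

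*Step 3.* Step 2 bounds the diagonal, and hence the trace, of $\operatorname{Cov}\big((\lambda_g(y))_g\big)$. So at least half of its eigenvalues are at most $Ct^24^{-\gamma t}$. For $e$ in the span of the corresponding eigenvectors, Step 1 gives
$$\operatorname{Var}\Big(\sum e_g\xi_g\,\Big|\,y_B\Big)\le\operatorname{Var}\Big(\sum e_g\lambda_g(y)\Big)\le Ct^24^{-\gamma t}\operatorname{Var}\Big(\sum e_g\xi_g\Big).$$
For $t\ge C$ the factor on the right is at most $2^{-\gamma t}$. The min–max principle completes the proof. ∎

We now prove Theorem 2(b). By (1), $\sum_{t\ge1}N_t\le CI(U;y_B)$. For $t_0\ge C$, Lemmas 4, 5 and 6 give
$$H_{2t_0}\le C\sum_{t\ge t_0}\Big(N_t+\frac{H_{2t}}{t^2}\Big)\le CI(U;y_B)+\frac C{t_0}H_{2t_0},$$
with constants independent of $t_0$. Fix $t_0=t_0(\nu,p)$ large enough to absorb the last term. Then $H_{2t_0}\le CI(U;y_B)$.

Next choose one leaf under each root, and apply Lemma 3 to the averages of $y_A$ and $y_B$ at these leaves. This shows that the number of roots is at most $CI(U;y_B)$.

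Every cube of $\mathcal T'$ lies at most $2t_0$ generations below either a root or a cube of height at least $2t_0$. Hence $\#\mathcal T'\le CI(U;y_B)$. ∎

### C.3 The lower bound in (2)

Lemma 3 gives $I(y_A;y_B)\ge cG_2$, and Theorem 2(b) gives $I(y_A;y_B)\ge c\,\#\mathcal T$. It remains to show that $G_1\le C\,\#\mathcal T$.

If $Q$ contributes to $G_1$, then $3Q$ meets both sets. Because $\sigma\le1$, the unit cube containing $Q$ then belongs to $\mathcal T$. So a contributing cube outside $\mathcal T$ lies in a cube $Q'\notin\mathcal T$ whose parent is in $\mathcal T$. There are at most $2^p\#\mathcal T$ such cubes $Q'$.

Suppose, by symmetry, that $m_{Q'}(B)<1$. Each site lies in $3Q$ for at most $3^p$ cubes $Q$ of a given side. Therefore
$$\sum_{Q\subset Q'}m_Q(B)\le3^p\sum_{j\ge0}4^{-\nu j}\,m_{Q'}(B)\le C .\qquad∎$$

## Appendix D: Remaining Proofs

**Proof of (3).** The chain rule gives
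$$\mathcal L=\sum_sI(y_{X_s};y_{X_{<s}})=\sum_sI(y_{X_s};y_{X_{>s}}),$$
where $X_{<s}$ and $X_{>s}$ are the unions of the earlier and the later subdomains. The function $G(X_s,\cdot)$ is monotone and subadditive. Hence $G(X_s,X_{<s})+G(X_s,X_{>s})$ lies between $G(X_s,X\setminus X_s)$ and twice that value. Add the two identities and apply (2). ∎

**Proof of Corollary 1.** Part (a) is immediate from (3), and (c) follows from (2) and subadditivity. In (b), any two nonempty disjoint subsets of $X$ have $G_2\le C$ and $G_1\ge1$, so $G\asymp G_1$. A cube $Q$ contributes $\lambda_Q$ to the sum of the terms $G_1$ in (3) if $\lambda_Q\ge2$, and nothing otherwise. ∎

**Proof of Proposition 1.** Part (a) follows by writing each covariance determinant as a product of conditional variances. Part (b) follows by splitting the logarithm of the density ratio.

The model in (c) has divergence $I(y_A;y_B\mid U)=\mathcal L-I(U;y_B)$. Now take any Gaussian model whose cross-covariance has rank at most $q$. Under it, the linear functions of $y_A$ that are independent of $y_B$ form a subspace of codimension at most $q$. By data processing, the divergence is at least the true information between this subspace and $y_B$. By eigenvalue interlacing, that information is at least the sum of the terms of (1) with $j>q$. The same interlacing shows that the first $q$ terms sum to $\max_UI(U;y_B)$. ∎

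**Proof of Proposition 2.** Put $a=\prod_{j\ne k}L_j$. Let $A$ be the sites of one slab and $B$ the remaining sites. Exponential decay of $\phi$ gives $G_2\le Ca$.

At most $Car^{1-p}$ cubes of side $r$ have $3Q$ meeting both sets, and none do if $3r\le\delta$. If $h>\delta$, those with $\delta/3<r<h$ satisfy $m_Q(A)\le C(r/h)^{2\nu+p}$. Summing over dyadic $r$ gives $G_1\le Cah^{1-p}$.

Conversely, take the dyadic side $r\in[h,2h)$. At least $cah^{1-p}$ cubes of this side meet an inner face of the slab. For each of them, $3Q$ contains at least $c(h/\delta)^p$ sites of each set, so $\min\{m_Q(A),m_Q(B)\}\ge c$. Thus $G(A,B)\asymp ah^{1-p}$, and (3) gives the result. ∎
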